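# Facet Conditions and Convex Hulls for Finite-Domain Cycle Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergman and Hooker showed that an odd cycle of all-different constraints yields a facet of the finite-domain coloring polytope when equally many variables are selected from each overlap. We replace this sufficient condition with an exact one that holds for a much larger class of subgraphs. As they do, we assume as many colors as vertices. Suppose that $S$ induces a fuzzy circular interval graph, neither complete nor edgeless, with stability number $\alpha$ and clique number $\omega$. Then the corresponding cut is facet defining if and only if $|S|>\alpha\omega$. The proof rests on a facet criterion for arbitrary graphs, which also converts stable set facets into coloring facets after suitable replication of vertices. We further show that when the graph is a hole, the bounds, path cuts, odd hole cut and their reflections describe the entire convex hull. For general odd cycles, linear optimization over the convex hull is NP-hard.

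## 1 Introduction

A coloring of a graph can be recorded by one variable per vertex, whose value is the number of the color assigned. The convex hull of these vectors has far lower dimension than the usual 0-1 polytope, and its facets can supply good bounds on the chromatic number.

Bergman and Hooker [1] developed this approach for several structures. Their central result [1, Theorem 4] concerns an odd number of cliques that overlap cyclically. If the same number of vertices is selected from each overlap, the best lower bound on the sum of their colors defines a facet. This leaves open which other selections give facets, how much of the cyclic structure is needed, and whether further facets are missing.

We obtain the following answers, for any numerical domain with as many values as there are vertices.

- *The cycle theorem has an exact form.* On a fuzzy circular interval graph that is neither complete nor edgeless, the cut is facet defining precisely when $|S|>\alpha\omega$ (Theorem 8). This class contains all cycles of cliques and all proper circular-arc graphs. Apart from clique inequalities, the overlaps of an odd cycle support no other facet of the form $\sum_{i\in S}x_i\ge\beta$ (Theorem 9).
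- *Cycle cuts belong to a general family.* Each stable set inequality with positive coefficients gives a finite-domain cut, and we characterize when this cut defines a facet (Theorem 2). Every such stable set facet of a noncomplete graph yields facets for infinitely many replications of that graph (Theorem 4). For the odd set cuts of line graphs, we obtain necessary and sufficient conditions that differ by one color (Theorem 10).
- *For holes, no facets are missing.* If the graph is a hole of length $q$, the convex hull is described by $O(q^2)$ explicit inequalities (Theorem 12).

By contrast, optimization over a general odd cycle is NP-hard, already with colors $0,1,\dots,n-1$ (Theorem 13).

After stating the problem and reviewing earlier work, we derive the general cuts and their facet criterion. We then treat cycles and line graphs, and finish with the convex hull results.

## 2 The Problem

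Let $G$ be a graph with vertex set $V$, where $|V|=n$, and let $D=\{v_0,\dots,v_{n-1}\}$ with $v_0<\dots<v_{n-1}$. A vector $x\in D^V$ is *feasible* if adjacent vertices take different values. We study the convex hull $P$ of the feasible vectors. Complete graphs are fully understood [17], so we assume that $G$ is not complete.

We write $x(A)=\sum_{i\in A}x_i$. The incidence vector of $A$ is $e_A$, the $k$th unit vector is $e_k$, and the all-ones vector is $e$. The stability and clique numbers of the induced subgraph $G[S]$ are $\alpha(S)$ and $\omega(S)$. For $\delta>0$, we put $D_\delta=\{0,\delta,\dots,(n-1)\delta\}$.

Any proper coloring of a subset of $V$ extends to a feasible vector, by giving the other vertices distinct unused colors. Also, some feasible vector leaves a color unused. Moving each vertex in turn to that color shows that $P$ has full dimension. Thus a valid inequality $ax\ge\beta$ with $a\ne0$ is facet defining exactly when it has tight feasible vectors, and every $\mu$ for which $\mu x$ is constant on them is a multiple of $a$.

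Following [1], cliques $V_1,\dots,V_q$ form a *cycle* if each *overlap* $S_k=V_k\cap V_{k+1}$ is nonempty (indices modulo $q$), no other two of the cliques meet, and every edge within their union lies in one of them. The cycle is *odd* if $q$ is odd. A vertex of the cycle that lies in no overlap is *private*. A *hole* is a chordless circuit of length at least four.

## 3 Previous Work

The convex hull of one all-different constraint is given in [17]. Magos, Mourtos and Appa [13] showed that the inequalities of the individual constraints suffice for systems with the inclusion property, and Di Summa [8] gave a short proof. Holes lack this property.

Magos and Mourtos [12] found facets for odd holes and webs, structures familiar from the stable set polytope. The closest results to ours are the cycle and path cuts of Bergman and Hooker [1, 2], who also introduced the passage from $x$-cuts to $z$-cuts used in Section 4.3. To our knowledge, neither an exact facet condition for cycles nor a complete description for holes has appeared.

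Our colorings draw on three earlier ideas. Cyclic coloring of proper circular-arc graphs is due to Orlin, Bonuccelli and Bovet [16]. Cardinal, Ravelomanana and Valencia-Pabon [4] obtain minimum sum edge colorings of dense multicycles by deleting a small matching and coloring the rest cyclically. They also show that some minimum sum coloring of a multicycle uses the minimum number of colors. We need a statement about all optimal colorings, which we prove by a variant of their exchange argument. Finally, the use of a maximum clique to recolor a homogeneous pair of cliques is standard for quasi-line graphs; see [10].

The inequality $|S|>\alpha\omega$ is Lovász's certificate of imperfection [11]. Hardness results related to Theorem 13 are known for unit interval graphs with precolored vertices [14] or bounds on individual colors [3].

## 4 Stable Set Cuts

### 4.1 Valid Inequalities

Let $S\subseteq V$ carry weights $a_i>0$. Let $b<a(S)$ be such that $a(A)\le b$ for every stable set $A\subseteq S$. Write
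$$a(S)=tb+d,\qquad t\ge1\text{ integer},\quad 0<d\le b.$$
Each $a_i$ is at most $b$, so $t<|S|$. A *packing* is a partition of $S$ into stable sets $A_0,\dots,A_t$ with $a(A_j)=b$ for $j<t$. We call $A_0,\dots,A_{t-1}$ its *full classes* and $A_t$ its *remainder*, even when $d=b$.

**Lemma 1** *The inequality*
$$\sum_{i\in S}a_ix_i\ \ge\ \beta,\qquad\text{where }\ \beta=b\sum_{j=0}^{t-1}v_j+dv_t,\tag{1}$$
*is valid for $P$. A feasible $x$ is tight if and only if the sets $A_j=\{i\in S\mid x_i=v_j\}$, $j=0,\dots,t$, form a packing.*

*Proof.* Define $A_j$ in this way for all $j$. Then
$$\sum_{i\in S}a_ix_i=a(S)v_t+\sum_j(v_j-v_t)a(A_j)\ \ge\ a(S)v_t-b\sum_{j<t}(v_t-v_j)=\beta.$$
Equality holds exactly when $a(A_j)=b$ for $j<t$ and $A_j=\emptyset$ for $j>t$. $\square$

When all $a_i=1$ and $b$ is an integer, we call (1) a *rank cut*. The cycle cut of [1] is the rank cut with $b=(q-1)/2$ on a set that has $s$ vertices in each overlap. (In the last coefficient of $\beta(q,s)$ in [1, Lemma 3], $L-2$ should read $L-1$, in agreement with inequality (16) of that paper.)

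### 4.2 Facet-Defining Inequalities

The following criterion shows, in particular, that whether (1) defines a facet does not depend on the domain values.

**Theorem 2** *If $S$ is not a clique, then (1) is facet defining if and only if the incidence vectors of the full classes of all packings span $\mathbb R^S$.*

*Proof.* If no packing exists, both conditions fail. Suppose therefore that one exists. Then $t+1<|S|$. Otherwise all classes would be singletons and all but at most one would have weight $b$, making $S$ a clique. Every packing thus extends to a tight feasible vector that does not use $v_{n-1}$: give the vertices outside $S$ distinct colors starting from $v_{t+1}$.

Suppose that the full classes span, and that $\mu x=\mu_0$ for all tight feasible $x$. Moving a vertex $i\notin S$ to color $v_{n-1}$ shows that $\mu_i=0$. Exchanging the colors of two full classes shows that all full classes of a given packing have the same $\mu$-weight $c$. Hence
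$$\mu_0=\mu(S)v_t-c\sum_{j<t}(v_t-v_j).$$
The last sum is positive, so $c$ is the same for every packing. The vector $\mu-(c/b)a$ is therefore orthogonal to all full classes, and $\mu=(c/b)a$.

Conversely, suppose that a nonzero $\mu\in\mathbb R^S$ is orthogonal to all full classes. Then $\mu x=\mu(S)v_t$ for every tight feasible $x$. Because full classes have positive $a$-weight, $\mu$ is not a multiple of $a$. So (1) is not facet defining. $\square$

For rank cuts, this leads to two convenient tests.

**Lemma 3** *Consider a rank cut on a set $S$ that is not a clique.*

*(a) If every subset of $S$ with $tb$ vertices is $t$-colorable, the cut is facet defining.*

*(b) If $t<\omega(S)$, the cut is not facet defining.*

*Proof.* (a) In a $t$-coloring of $tb$ vertices of $S$, every class has size $b$. So stable sets of size $d$ exist, and each is the remainder of a packing. Let $\mu\in\mathbb R^S$ be orthogonal to all full classes. Then $\mu(A)=\mu(S)$ for every stable $d$-set $A$, so that
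$$\nu=\mu-\frac{\mu(S)}{d}\,e$$
sums to zero on every stable $d$-set. By averaging over subsets, $\nu$ sums to zero on every stable $b$-set. By hypothesis, it then sums to zero on every subset of size $tb$. Since $0<tb<|S|$, we get $\nu=0$. Thus $\mu$ is constant, and it is zero because it is orthogonal to a full class. Theorem 2 now applies.

(b) Let $K$ be a maximum clique of $G[S]$. If a packing exists, then $|K|=t+1$, and every tight feasible vector satisfies $x(K)=v_0+\dots+v_t$. Since $K\ne S$, the cut is not facet defining. $\square$

The cycle theorem of [1] starts from an odd hole and replicates its vertices. Any other stable set facet with positive coefficients can serve as the starting point. For a graph $H$ and a positive integer vector $s$, let $H[s]$ be obtained by replacing each vertex $k$ with a clique of $s_k$ copies, where copies of distinct vertices are adjacent when the originals are. Copies inherit the weight of the original. The *stable set polytope* of $H$ is the convex hull of the incidence vectors of its stable sets.

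**Theorem 4** *Let $H$ be a noncomplete graph with positive weights $a$, and let $b$ be the maximum weight of a stable set. Suppose that $G[S]=H[s]$ and $a(S)>b$.*

*(a) If (1) is facet defining, then $au\le b$ defines a facet of the stable set polytope of $H$.*

*(b) Conversely, suppose that $au\le b$ defines such a facet. Then (1) is facet defining whenever*
$$s=e_{B_1}+\dots+e_{B_m}+e_B,$$
*where $B_1,\dots,B_m$ are stable sets of weight $b$ whose incidence vectors span $\mathbb R^{V(H)}$, repetitions being allowed, and $B$ is any nonempty stable set. There are infinitely many such $s$.*

*Proof.* The inequality $au\le b$ defines a facet exactly when the stable sets of weight $b$ span $\mathbb R^{V(H)}$. This gives the last assertion.

For (a), summation over copies maps $\mathbb R^S$ onto $\mathbb R^{V(H)}$ and sends full classes to stable sets of weight $b$. These span by Theorem 2.

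For (b), distribute the copies of each vertex among those of $B_1,\dots,B_m,B$ that contain it. This gives a packing, and exchanging two copies of a vertex gives another. Let $\mu$ be orthogonal to all full classes. Every vertex of $H$ lies in some $B_j$, so these exchanges show that $\mu$ is constant on its copies. The resulting vector on $V(H)$ is orthogonal to each $e_{B_j}$ and is therefore zero. $\square$

### 4.3 Bounds on the Chromatic Number

Introduce a variable $z$ with $z\ge x_i$ for all $i$. The reflection argument of [1, Theorem 5] applies to the new cuts.

**Corollary 5** *If $D=D_\delta$, the $z$-cut*
$$a(S)\,z\ \ge\ \sum_{i\in S}a_ix_i+\beta\tag{2}$$
*is valid. If $S$ is not a clique and (1) is facet defining, then (2) defines a facet of the convex hull of feasible pairs $(x,z)$.*

*Proof.* For validity, apply (1) to the feasible vector $(\max_ix_i)e-x$. For the facet claim, $n$ affinely independent tight vectors $x$ for (1) give $n$ affinely independent tight pairs $(v_{n-1}e-x,\,v_{n-1})$. A tight $x$ that avoids $v_{n-1}$ gives a further pair $(v_{n-2}e-x,\,v_{n-2})$ outside their affine hull. $\square$

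With domain $D_1$, the minimum of $z+1$ is the chromatic number. Here $2\beta=t(a(S)-b+d)$, so (1) and (2) imply
$$z+1\ \ge\ t+1-\frac{t(b-d)}{a(S)}\ \ge\ \frac{a(S)}{b}.\tag{3}$$
This bound rounds up to $t+1$. Both cuts can be mapped into the 0-1 model as in [1, Section 4].

### 4.4 Separation

Fix a set $T$, positive weights $a$, and a bound $b$ on the weight of stable subsets of $T$. The cuts (1) for all $S\subseteq T$ with $a(S)>b$ can be separated together.

**Lemma 6** *If $\bar x\ge v_0e$ violates one of these cuts, then a most violated cut has $S=\{i\in T\mid \bar x_i<v_j\}$ for some $j$.*

*Proof.* For any $S\subseteq T$, put $\beta_j(S)=a(S)v_j-b\sum_{k<j}(v_j-v_k)$. Then
$$\beta_{j+1}(S)-\beta_j(S)=(v_{j+1}-v_j)\big(a(S)-(j+1)b\big).$$
So $\max_j\beta_j(S)$ is the right-hand side of (1) when $a(S)>b$. Otherwise it is $a(S)v_0$, which gives no violation. For fixed $j$, the stated set maximizes $\beta_j(S)-\sum_{i\in S}a_i\bar x_i$. $\square$

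Separation therefore takes $O(n\log n)$ time, by sorting. The cut found is valid but need not itself define a facet.

## 5 Cycles

### 5.1 Facet-Defining Inequalities

We work with a class introduced by Chudnovsky and Seymour [6]. In a *fuzzy circular interval graph*, the vertices can be placed on a circle, possibly several at one point, along with finitely many closed arcs whose endpoints are all distinct, so that:

- adjacent vertices lie on a common arc;
- two vertices on a common arc are adjacent, except possibly when they lie at opposite ends of that arc.

The class is closed under induced subgraphs and contains the proper circular-arc graphs. It also contains every cycle. To see this, place $S_1,\dots,S_q$ around the circle, put the private vertices of $V_k$ between $S_{k-1}$ and $S_k$, and cover each $V_k$ by an arc with no vertex at its ends.

**Lemma 7** *If $T$ induces a fuzzy circular interval graph, $t\ge\omega(T)$, and $t$ divides $|T|$, then $T$ is $t$-colorable.*

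*Proof.* For a given arc, let $A$ and $B$ be the sets of vertices at its ends and $M$ the set in its interior. Choose a maximum clique $K$ of $G[A\cup B]$. Order $T$ around the circle, breaking ties in $A$ and $B$ so that the vertices of $K$ are nearest the interior of the arc. This can be done for all arcs at once, because their endpoints are distinct.

Assign colors $1,\dots,t,1,\dots,t,\dots$ in this cyclic order. The cliques $A\cup M$, $M\cup B$ and $K\cup M$ each consist of at most $t$ consecutive vertices, so none contains a repeated color. In particular, at most $|A|+|B|-|K|$ colors occur in both $A$ and $B$.

The complement of $G[A\cup B]$ is bipartite with stability number $|K|$. By König's theorem, it has a matching of size $|A|+|B|-|K|$. Permute the colors within $A$ and within $B$ so that every shared color falls on a matched pair. Do this for every arc. The colors present at each point of the circle are unchanged, so the sets $A\cup M$ and $M\cup B$ still contain no repeated color. The coloring is now proper. $\square$

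**Theorem 8** *Suppose that $S$ induces a fuzzy circular interval graph and is neither a clique nor a stable set. Then the rank cut on $S$ with $b=\alpha(S)$ is facet defining if and only if*
$$|S|>\alpha(S)\,\omega(S).$$

*Proof.* Since $t=\lceil |S|/\alpha(S)\rceil-1$, the condition says that $t\ge\omega(S)$. If it holds, every subset of $S$ of size $tb$ is $t$-colorable by Lemma 7, and Lemma 3(a) applies. If it fails, Lemma 3(b) applies. $\square$

For $q\ge5$, Theorem 4 of [1] is the case $|S|=qs$, $\alpha(S)=(q-1)/2$, $\omega(S)=2s$. (For $q=3$ it concerns a clique.)

Theorem 8 does not extend to all circular-arc graphs or all claw-free graphs. Double each vertex of a 5-hole and add a vertex adjacent to all the others. The result belongs to both classes and has $|S|=11>2\cdot5$. Yet the added vertex lies in no full class, so the cut is not facet defining.

### 5.2 Other Unit-Coefficient Inequalities

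When a rank cut fails to define a facet, one might hope to obtain a facet by increasing its right-hand side. On the overlaps of an odd cycle, this never succeeds. Let $\Sigma(S)=\min\{x(S)\mid x\in P\}$.

**Theorem 9** *Let $V_1,\dots,V_q$ form a cycle with $q=2r+1\ge5$, and let $S\subseteq V_1\cup\dots\cup V_q$ not be a clique.*

*(a) If $S$ contains no private vertex, then for every domain, $x(S)\ge\Sigma(S)$ is facet defining if and only if*
$$|S|>r\max_k|S\cap V_k|.\tag{4}$$
*In that case it is the rank cut with $b=r$.*

*(b) If $S$ contains a private vertex, then $x(S)\ge\Sigma(S)$ is not facet defining for the domain $v_j=(n+1)^j$.*

*Proof.* Put $\omega=\omega(S)=\max_k|S\cap V_k|$, and call $v_0,\dots,v_{\omega-1}$ the *low* colors. Suppose that every coloring of $S$ that minimizes $x(S)$ uses only low colors. Then the sum over a maximum clique is constant on the face, and the face is not a facet. We use this observation in both parts.

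(a) Regard the vertices of $S\cap S_k$ as parallel edges joining nodes $k$ and $k+1$ of a multigraph on $q$ nodes. Stable sets are matchings and have size at most $r$. All degrees are at most $\omega$. If (4) holds, the rank cut with $b=r$ has $t\ge\omega$ and is facet defining by Lemmas 7 and 3(a).

Now let $|S|\le r\omega$, and suppose that a coloring gives an edge $f=uw$ a color that is not low. We recolor $f$ and the low edges so that one low class grows by one and the other low classes keep their sizes. This reduces $x(S)$, which proves (a).

Some low color $\gamma$ is absent at $u$, and some low color $\gamma'$ is absent at $w$. If $\gamma$ is also absent at $w$, give it to $f$. Otherwise follow the maximal path from $w$ whose colors alternate $\gamma,\gamma'$. If this path does not end at $u$, exchange its two colors and give $\gamma$ to $f$. In either case we have the required effect.

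If the path ends at $u$, it has even length and forms an odd circuit $C$ with $f$. This circuit passes through all $q$ nodes, so the classes $\gamma$ and $\gamma'$ each consist of $r$ edges of $C$. Fewer than $r\omega$ edges are low. Hence a third low class $M$ has fewer than $r$ edges and misses at least three nodes.

Choose a segment of $C$ between two missed nodes that has no missed node inside. Its inner nodes are matched in consecutive pairs by $M$. Replace these edges of $M$ with the first, third, ..., last edges of the segment. We obtain a matching $M'\subseteq M\cup C$ with $|M'|=|M|+1$. The other $2r$ edges of $M\cup C$ form a path and some pairs of parallel edges, all node-disjoint. They split into two matchings, necessarily of size $r$ each. Give these the colors $\gamma$ and $\gamma'$, and give $M'$ the color of $M$.

(b) With this domain, the class sizes are the digits of $x(S)$ in base $n+1$. An optimal coloring therefore minimizes the highest color, and then the number of times it occurs. Let $S'$ be the set of nonprivate vertices of $S$. A private vertex of $S$ has fewer than $\omega$ neighbors in $S$, so any coloring of $S'$ extends to $S$ with low colors on the private vertices.

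If $|S'|\le r\omega$, the recoloring argument in (a) colors $S'$ with low colors. All optimal colorings of $S$ then use only low colors.

Otherwise $|S'|=tr+d$ with $t\ge\omega$ and $1\le d\le r$. By (a), $S'$ has a packing, and its extension to $S$ has highest color $v_t$, used $d$ times. Every optimal coloring of $S$ must therefore restrict to a packing of $S'$. So $x(S')$ is constant on the face, and $\emptyset\ne S'\ne S$. $\square$

Thus cliques and the sets in (a) that satisfy (4) are the only subsets of an odd cycle for which $x(S)\ge\Sigma(S)$ can be facet defining for all domains.

### 5.3 Bounds on the Chromatic Number

Suppose that $G$ is itself an odd cycle with $q\ge5$, and that $D=D_1$. Apply the colorings in the proof of Theorem 9(b) with $S=V$. Either $G$ is colorable with $\omega(V)$ colors, or the rank cut on all the overlaps is facet defining and $G$ is colorable with $t+1$ colors. By (3), one clique or rank cut, together with its $z$-cut, always gives the chromatic number after rounding up.

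Equal selections do not achieve this. Let $q=5$, with overlap sizes $2m,3m,2m,3m,2m$ and no private vertices. The point with $z=5m-1$ and all $x_i=z/2$ satisfies every clique inequality, every cycle cut of [1], and their $z$-cuts. These inequalities therefore give a bound of at most $5m$. But $12m>2\cdot5m$, so
$$x(V)\ge 6m(6m-1)$$
is facet defining. With its $z$-cut, it gives the chromatic number $6m$.

## 6 Line Graphs

A variable in an overlap of a cycle occurs in two consecutive constraints. If it may occur in any two constraints, we obtain the line graph of a loopless multigraph $H$.

Let $\Delta$ be the maximum degree of $H$. For an odd set $U$ of at least three nodes, let $E(U)$ be the set of edges within $U$, and put
$$\Gamma(U)=\left\lceil\frac{2|E(U)|}{|U|-1}\right\rceil.$$
The Goldberg–Seymour conjecture, proved by Chen, Jing and Zang [5], states that the edges of $H$ can be colored with $\max\{\Delta+1,\max_U\Gamma(U)\}$ colors.

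**Theorem 10** *Let $G[S]$ be the line graph of a loopless multigraph $H$ with $2r+1\ge5$ nodes, where $|S|>r$ and $S$ is not a clique. Let $\rho$ be the maximum of $\Delta+1$ and the numbers $\Gamma(U)$ for proper odd node subsets $U$ with $|U|\ge3$. The rank cut on $S$ with $b=r$ is facet defining if $\lceil|S|/r\rceil>\rho$, and is not facet defining if $\lceil|S|/r\rceil<\rho$.*

*Proof.* Here $t+1=\lceil|S|/r\rceil$. If $t\ge\rho$, any $tr$ edges form a multigraph with maximum degree below $t$ and with $\Gamma(U)\le t$ for every odd $U$, including the whole node set. These edges are $t$-colorable by [5], and Lemma 3(a) applies.

If $t+1<\rho$, then either $t<\Delta$, and Lemma 3(b) applies, or some $E(U)$ needs more than $t+1$ colors, and no packing exists. $\square$

## 7 Convex Hulls

### 7.1 Holes

Let $G$ be a hole on vertices $0,\dots,q-1$, with indices modulo $q$, so that $n=q$. For $\tau>1$, let $Q(\tau)$ be the set of $y\ge0$ that satisfy
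$$\tau(y_i+y_{i+\ell})+\sum_{k=1}^{\ell-1}y_{i+k}\ \ge\ \tau+\frac{\ell-1}{2},\qquad\text{all $i$ and all odd }\ell\text{ with }1\le\ell\le q,\tag{5}$$
and, when $q$ is odd,
$$\sum_iy_i\ \ge\ \tau+\frac{q-1}{2}.\tag{6}$$
These are the path and odd hole cuts of [1] for a domain that begins $0,1,\tau$. The case $\ell=1$ is the edge inequality. The cases $\ell\ge q-1$ are redundant but convenient for the proof.

We recall why (5) is valid for such a domain. If $y_i+y_{i+\ell}\ge1$, split the inner vertices into adjacent pairs, each with sum at least 1. Otherwise both ends are 0, so by parity some inner value is at least $\tau$. Splitting all $\ell+1$ positions into adjacent pairs then gives the bound. Inequality (6) is valid by Lemma 1.

**Lemma 11** *Let $\mathcal C$ be the set of proper colorings of the hole with values in $\{0,1,\tau\}$. Then $Q(\tau)=\operatorname{conv}(\mathcal C)+\mathbb R^q_+$.*

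*Proof.* The inclusion $\supseteq$ follows from validity. For the converse, put $\theta=\tau-1$, and let $Q_0$ be defined by $y\ge0$ and (5) alone. Take $y\in Q_0$, and let $\sigma_k=y_k+y_{k+1}-1\ge0$ be the slack of edge $k$.

*Step 1. There are $p_k,p'_k\ge0$ such that*
$$\sigma_k=\tau(p_k+p'_k)+\theta(p'_{k-1}+p_{k+1}),\qquad\text{all }k.\tag{7}$$
The columns of this system are the vectors $\tau e_k+\theta e_{k\pm1}$. By the Farkas lemma, it suffices to show that $\lambda\sigma\ge0$ whenever $\tau\lambda_k+\theta\lambda_{k\pm1}\ge0$ for all $k$ and both signs.

Put $h_k=\lambda_k/\tau$ if $\lambda_k\ge0$, and $h_k=-\lambda_k/\theta$ otherwise. If $\lambda_k<0$, then $\lambda_{k\pm1}>0$ and $h_{k\pm1}\ge h_k$. For $\eta>0$, let $\lambda^\eta_k$ be zero if $h_k\le\eta$, and otherwise let it be $\tau$ or $-\theta$ according to the sign of $\lambda_k$. Then $\lambda=\int_0^\infty\lambda^\eta\,d\eta$, and each entry $-\theta$ of $\lambda^\eta$ lies between two entries $\tau$.

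There are two possibilities. First, $\lambda^\eta$ may be a sum of strings $(\tau,-\theta,\tau,\dots,-\theta,\tau)$ of odd length at most $q$. The product of $\sigma$ with such a string on edges $i,\dots,i+\ell-1$ is exactly the slack in (5), and so is nonnegative. Second, $q$ may be even, with $\lambda^\eta$ alternating around the whole hole. The even and odd edges have the same total slack, and $\lambda^\eta\sigma$ equals this total. In both cases $\lambda^\eta\sigma\ge0$, as required.

*Step 2. The vector $y$ dominates a convex combination of members of $\mathcal C$ and, if $q$ is odd, the point $e/2$.* For $u\in\mathbb R^q$, write $g_k(u)=1-u_k-u_{k+1}$. Define
$$u^*_k=1-y_k+\theta(p_k+p'_{k-1}).$$
By (7), $g_k(u^*)=p_k+p'_k\ge0$. Choose $\pi_k\in[0,1]$ with $p_k=\pi_kg_k(u^*)$, and define an affine map $Y$ by
$$Y(u)_k=1-u_k+\theta\big(\pi_kg_k(u)+(1-\pi_{k-1})g_{k-1}(u)\big).$$
Then $Y(u^*)=y$.

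Let $\bar u_k$ be the point of $[0,1]$ nearest to $u^*_k$. We have $0\le g_k(\bar u)\le g_k(u^*)$ for every $k$. Indeed, if $u^*$ exceeds 1 at one end of edge $k$, it is negative at the other, and $g_k(\bar u)=0$. Otherwise the only change on that edge is to raise negative entries to zero. It follows that $Y(\bar u)_k\le y_k$ when $u^*_k\le1$. When $u^*_k>1$, we have $Y(\bar u)_k=0\le y_k$. Thus $Y(\bar u)\le y$.

The extreme points of $\{u\ge0\mid g_k(u)\ge0\text{ for all }k\}$ are the incidence vectors of stable sets and, for odd $q$, the point $e/2$ [15]. Since $Y$ is affine and $Y(e/2)=e/2$, it remains to examine $Y(e_I)$ for a stable set $I$.

This vector is a convex combination of vectors formed as follows. Start from $e-e_I$, choose one end of each edge that misses $I$, and add $\theta$ there. Fix such a choice, and extend $I$ to a maximal stable set $I'$. The edges that miss $I'$ are pairwise disjoint. Give color 0 to $I'$, color $\tau$ to the chosen end of each edge that misses $I'$, and color 1 to the rest. This is a member of $\mathcal C$ dominated by the vector in question.

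*Step 3.* For even $q$ the proof is complete, so let $q$ be odd. Because $\mathcal C\cup\{e/2\}\subseteq Q_0$, Step 2 shows that every extreme point of $Q_0$ lies in $\mathcal C\cup\{e/2\}$. The recession cone of $Q(\tau)$ is $\mathbb R^q_+$, so it suffices to consider an extreme point $y$ of $Q(\tau)$.

If (6) is slack, $y$ is an extreme point of $Q_0$. It is not $e/2$, which violates (6). Hence $y\in\mathcal C$.

If (6) is tight, then $\sum_k\sigma_k=\tau+\theta$, and (7) gives $\sum_k(p_k+p'_k)=1$. So $\sigma$ is a convex combination of the vectors $\tau e_k+\theta e_{k\pm1}$. Each of these is the slack vector of a coloring in which one vertex has color $\tau$ and the others alternate between 0 and 1. The affine map $y\mapsto\sigma$ is injective for odd $q$, and therefore $y\in\operatorname{conv}(\mathcal C)$. $\square$

**Theorem 12** *If $G$ is a hole, then for every domain, $x\in P$ if and only if*
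$$\frac{x-v_0e}{v_1-v_0}\in Q\!\left(\frac{v_2-v_0}{v_1-v_0}\right)\qquad\text{and}\qquad\frac{v_{n-1}e-x}{v_{n-1}-v_{n-2}}\in Q\!\left(\frac{v_{n-1}-v_{n-3}}{v_{n-1}-v_{n-2}}\right).$$

*Proof.* Necessity follows from the validity of (5) and (6). Suppose that $x$ satisfies both conditions. Let $c$ be any vector, with positive and negative parts $c^+,c^-\ge0$ supported on $V^+$ and $V^-$. By Lemma 11, there are feasible $x',x''$ with $c^+x'\le c^+x$ and $c^-x''\ge c^-x$.

Replace the colors that $x'$ uses on $V^+$ with the lowest colors of $D$, preserving their order. Likewise, replace those that $x''$ uses on $V^-$ with the highest colors. The two sets of colors are disjoint because $|V^+|+|V^-|\le n$. The resulting partial coloring extends to a feasible $\hat x$ with $c\hat x\le cx$. Since $c$ is arbitrary, no hyperplane separates $x$ from $P$. $\square$

### 7.2 General Cycles

**Theorem 13** *Suppose that $G$ is an odd cycle of cliques and $D=D_1$. Minimizing $cx$ over $P$ is NP-hard, even if each $c_i\in\{0,\dots,n\}$.*

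*Proof.* We use an intermediate *marking problem*. Each column of a rectangular grid is partitioned into *blocks* of consecutive cells. Each block prescribes how many of its cells must be marked L and how many R, with at most one mark per cell. A marking is *legal* if it meets these prescriptions and no R is immediately to the left of an L. The question is whether a legal marking exists.

*Step 1. The marking problem reduces to optimization over $P$.* Add one row of one-cell blocks marked L, and another marked R. This does not affect the answer. Number the rows $0,\dots,m-1$ from the bottom, and the columns $1,\dots,K$.

For each column $k$, create a clique $U_k$ with $m$ vertices. Assign $|J|$ of them to each block $J$ of the column, and label the prescribed numbers L and R. Let $L_k$ and $R_k$ be the resulting nonempty sets of labeled vertices. With one further vertex $o$, the $2K+1$ cliques
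$$U_1,\ R_1\cup L_2,\ U_2,\ \dots,\ U_K,\ R_K\cup\{o\},\ \{o\}\cup L_1$$
form an odd cycle $G$.

Let $T_J$ be the clique of vertices assigned to $J$ or to a lower block of the same column. Every feasible $x$ satisfies
$$\sum_Jx(T_J)\ \ge\ \sum_J\binom{|T_J|}{2}.\tag{8}$$
Equality holds exactly when the vertices of each block receive the row numbers of that block. Such an assignment is a marking, and with $x_o=m$ it is a proper coloring exactly when the marking is legal. So the bound in (8) is attained if and only if a legal marking exists. The coefficients on the left are at most $m\le n$.

*Step 2. The marking problem is NP-hard.* De Berg and Khosravi [7] proved that satisfiability is NP-complete for formulas given with the following drawing. Each clause has at most three literals, all of the same sign. The variables are disjoint intervals on a vertical line. Positive clauses are vertical segments to its right, and negative clauses are vertical segments to its left. Horizontal *legs* join the clauses to their variables without crossings.

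Number the clauses on each side $1,2,\dots$ by distance from the line. If a leg of another clause $j'$ lies between two legs of clause $j$ on the same side, then $j'<j$.

We build a grid with central columns numbered 0 and 1. Cells not mentioned below are one-cell blocks with no mark. A *domino* is a two-cell block with one L and one R.

Give each variable its own band of rows, in the order of the drawing. In this band, place dominoes $h=0,1,2,\dots$, where domino $h$ occupies rows $h,h+1$ of the band and column $h\bmod2$. The *inner mark* of a domino is R in column 0 and L in column 1. The domino is *up* if its inner mark is in its upper cell, and *down* otherwise. Legality between the central columns says exactly that if domino $h$ is up, so is domino $h+1$.

Assign the positive legs of the variable, in vertical order, to distinct dominoes in column 1. Assign its negative legs, in vertical order, to distinct dominoes in column 0 that come later than all of these. Call a positive leg *true* if its domino is up, and a negative leg true if its domino is down. No variable can have true legs of both signs. On the other hand, all its legs of either chosen sign can be made true.

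Now consider positive clause $j$, with $\kappa$ legs.

- Repeat the domino of each leg, in the same rows, in columns $2,\dots,2j-1$. Legality requires precisely that every copy be marked like the original.
- In column $2j$, place a block $J$ that extends from the lowest to the highest row of these dominoes. Prescribe one L and $|J|-\kappa$ marks R.
- In column $2j+1$, place a one-cell block marked L in the upper row of each leg.

The cells in column $2j+1$ force the marks R to fill all of $J$ except the $\kappa$ upper rows of the legs. The L of $J$ must occupy one of these upper rows. This is legal exactly when the domino to its left has no R in that row, that is, when the leg is true.

Dominoes of later clauses avoid the rows of $J$, and the blocks of earlier clauses lie to the left of column $2j$. The blocks therefore do not overlap, and no other pair of marks can conflict. Treat negative clauses symmetrically, replacing column $k$ with $1-k$ and interchanging L with R and upper with lower.

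A legal marking now exists if and only if every clause can be given a true leg with no variable having true legs of both signs. This is equivalent to satisfiability. The grid has polynomial size. $\square$

By the argument of Karp and Papadimitriou [9], unless NP = coNP, no family of valid inequalities with polynomial-size certificates of membership describes $P$ for all odd cycles. Linear programming duality would otherwise supply short certificates that the bound in (8) is not attained.

## 8 Conclusion

The equal selections in the cycle theorem of Bergman and Hooker are one way to satisfy $|S|>\alpha\omega$. This condition is exact for all fuzzy circular interval graphs that are neither complete nor edgeless, and the additional cuts close the gap to the chromatic number on odd cycles after rounding. For holes we obtained the whole convex hull, while a comparable description for all odd cycles would imply NP = coNP.

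Two cases remain open. Theorem 10 does not decide the boundary case $\lceil|S|/r\rceil=\rho$ for line graphs. Theorem 9 does not determine which sets with private vertices give facets for a particular domain such as $D_1$. It would also be useful to test the new cuts computationally on benchmark instances.
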